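# A cubically convergent Jacobi-like method for real normal matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Brent showed that a block Jacobi-like method in real arithmetic is ultimately quadratically convergent for a real normal matrix, provided that the eigenvalues are distinct, the transformations are suitably chosen and the process converges. We choose the $4\times4$ orthogonal transformations differently: each leaves behind a small block that cancels the fill-in expected from the rest of the sweep. In exact arithmetic, once the off-diagonal norm $\varepsilon$ is below an absolute constant times the least distance $\delta$ between distinct eigenvalues, one such sweep reduces it to $O(\varepsilon^3/\delta^2)$. This holds for every ordering and all multiplicities, with constants independent of the dimension. The extra arithmetic is asymptotically $1/24$ of a sweep. With a threshold safeguard, which is called only finitely often, the method converges for every real normal matrix. The exponent three is best possible for a single sweep of nearly block diagonal transformations, the first of which is determined by the pivot rows and columns, the diagonal blocks and $\varepsilon$.

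## 1. Introduction

A real square matrix $A$ is normal when it commutes with its transpose. Equivalently, $Q^TAQ$ is block diagonal for some real orthogonal $Q$, with normal blocks of order at most two. Jacobi-like methods build $Q$ from small transformations, many of which can be applied at the same time. These are grouped into sweeps, and a sweep visits every pair of block indices once.

The method of Goldstine and Horwitz [4] for normal matrices is locally quadratically convergent [14], as is the method of Bunse-Gerstner, Byers and Mehrmann for commuting pairs [2]. In real arithmetic, Paardekooper [11] treated skew-symmetric matrices. Veselić and Wenzel [15] obtained quadratic convergence for real matrices with complex eigenvalues by admitting non-orthogonal transformations. Recent convergence theory for Hermitian block methods can be found in [1,5], and [1] includes an application to normal matrices.

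Our starting point is the method of Zhou and Brent [18]. It partitions $A$ into $2\times2$ blocks and reduces one $4\times4$ pivot submatrix at a time to block triangular form. They show that, for distinct eigenvalues and suitably chosen transformations, the rate is ultimately quadratic if the process converges. The recent algorithm of Mataigne and Absil [8], which builds on [9], reduces the skew-symmetric part first and relies on this quadratic rate for its final refinement.

Higher orders are known for symmetric matrices, at a price. The quasi-cyclic methods of Mascarenhas [7] converge cubically over about $1.25$ sweeps, using special orderings in which some pairs are repeated. Rhee and Hari [13] proved global convergence for one of these methods and extended its asymptotic analysis to multiple eigenvalues. Davies and Modi [3] obtain higher-order corrections from full matrix products instead of a sweep.

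In this paper we obtain cubic convergence with one transformation per pair, for real normal matrices with arbitrary multiplicities and under any ordering. No sorting and no knowledge of the spectral gap are needed. The constants do not depend on the dimension. If the cost of an ordinary sweep of each method is taken as the unit, the guaranteed order per unit of work is asymptotically $3^{24/25}\approx2.87$, compared with $2$ in [18] and $3^{4/5}\approx2.41$ in [7,13]. We know of no earlier cubic estimate for a single sweep in an arbitrary ordering. A safeguard, assembled from known ideas, removes the assumption that the process converges. All results are for exact arithmetic.

Section 2 defines the method and states the main theorem. The cubic estimate is proved in Section 3, in a form that also covers near-normal matrices, and global convergence is proved in Section 4. Section 5 shows why the transformations of [18] have to be changed, and in what sense the order three is optimal. Parallel orderings are discussed in Section 6, and Section 7 concludes.

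## 2. Basic idea

Let $n\ge3$, $m=\lceil n/2\rceil$ and $N=m(m-1)/2$. Matrices of order $n$ are divided into $m\times m$ blocks. The diagonal blocks have order two, except that the last has order one when $n$ is odd. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for an operator norm, $X^*$ for the adjoint, and $[X,Y]=XY-YX$. The strictly lower block triangular part of $A$ is $\operatorname{low}A$, and
$$\operatorname{off}(A)^2=\sum_{i\ne j}\|A_{ij}\|^2 .$$

An *ordering* assigns the times $1,\dots,N$ bijectively to the pairs $\{i,j\}$. The time of $\{i,j\}$ is written $t(i,j)=t(j,i)$. A *transformation* on $\{i,j\}$ is a real orthogonal similarity acting only on the coordinates of these two blocks. For real skew-symmetric $Y$ we use the orthogonal matrix
$$\operatorname{cay}(Y)=(I-Y/2)^{-1}(I+Y/2).$$

We first explain the idea informally. For small $Y$, the similarity by $\operatorname{cay}(Y)$ adds about $[A,Y]$ to $A$. Consider three blocks and the ordering $\{1,2\},\{1,3\},\{2,3\}$. If the first step annihilates $A_{21}$, the second refills that position with about $A_{23}Y_{31}$. This is the only second-order term that survives in the lower triangle. It can be predicted to third order before the sweep starts, so the first step should leave its negative in position $(2,1)$ rather than zero. In a larger matrix each triple of indices contributes one such term.

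Write $A=D+E$ at the start of a sweep, where $D$ is the block diagonal part, and fix $\tau>0$. For $i<j$ define linear operators on blocks by
$$L_{ji}(W)=D_{jj}W-WD_{ii},\qquad G_{ji}=(L_{ji}^*L_{ji}+\tau^2I)^{-1}L_{ji}^* .\tag{1}$$
Applying $G_{ji}$ means solving a real positive definite system of order at most four. Sweeps based on small Sylvester equations appear in [6]. The regularisation in (1) is that of Levenberg and Marquardt, and we shall take $\tau^2$ to be the squared residual, as in [17].

The predicted transformations are described by the skew-symmetric matrix $\widehat Y$ with zero diagonal blocks and
$$\widehat Y_{ji}=-G_{ji}(E_{ji})\qquad(i<j).\tag{2}$$
The predicted fill-in is the strictly lower block triangular matrix $F$ with
$$F_{ji}=\sum_{k:\ t(i,j)<t(i,k)<t(j,k)}E_{jk}\widehat Y_{ki}\;-\sum_{k:\ t(i,j)<t(j,k)<t(i,k)}\widehat Y_{jk}E_{ki},\tag{3}$$
where $k\notin\{i,j\}$. The method is given in Fig. 1.

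> **Compensated sweep with parameter $\tau$**
>
> 1. Compute (1)–(3) and keep them fixed during the sweep.
> 2. For $t=1,\dots,N$, with $i<j$ the pair at time $t$:
>    - set $H_{ji}=A_{ji}+F_{ji}$, using the current $A$, and $Y_{ji}=-G_{ji}(H_{ji})$;
>    - let $Y_t$ have $(j,i)$ block $Y_{ji}$, $(i,j)$ block $-Y_{ji}^T$ and zeros elsewhere;
>    - replace $A$ by $Q_t^TAQ_t$, where $Q_t=\operatorname{cay}(Y_t)$.
>
> **One round of the method**
>
> 1. Set $\varepsilon=\operatorname{off}(A)$. Stop if $\varepsilon=0$.
> 2. Perform a compensated sweep with $\tau=\varepsilon$.
> 3. If now $\operatorname{off}(A)>\varepsilon/2$, call the safeguard of Section 4 with target $\varepsilon^2/(n\|A\|)$.

*Fig. 1. The method. The ordering may change from one sweep to the next.*

Each triple of indices contributes exactly one block product to (3), namely to the earliest of its three pairs. Hence $F$ costs at most $8\binom m3=n^3/6+O(n^2)$ multiplications. The small linear systems cost $O(n^2)$ in total. Applying a dense $4\times4$ transformation to four rows and four columns costs $32n$ multiplications, so the updates in a sweep cost $4n^3+O(n^2)$, as in [18]. The relative overhead therefore tends to $1/24$.

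Our main result is the following. If the method stops, its sequence of iterates is regarded as constant from then on.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $A$ be a real normal matrix that is not a multiple of the identity, and let $\delta$ be the least distance between two distinct eigenvalues. Multiple eigenvalues are allowed. Apply the method of Fig. 1 with any orderings, and let $\varepsilon_k$ be the value of $\operatorname{off}$ after $k$ rounds.*

*(i) We have $\varepsilon_{k+1}\le\varepsilon_k/2$ for all $k$. The accumulated orthogonal matrices converge, and the iterates converge to a block diagonal matrix.*

*(ii) If $0<\varepsilon_k\le c\delta$, the next round consists of a single compensated sweep, and*
$$\varepsilon_{k+1}\le C\,\varepsilon_k^3/\delta^2 .$$

*(iii) For $0<\rho\le1/4$, the method reaches $\varepsilon_k\le\rho\|A\|$ after applying at most*
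$$N\log_3\log_2(1/\rho)+O\big(n^2\log(n\|A\|/\delta)\big)$$
*transformations. Their number is also $O(n^2\log(n/\rho))$, whatever the value of $\delta$. The implied constants are absolute. Pivots that the safeguard tests and skips are not counted.*

## 3. Theoretical analysis

We need four lemmas. The first two describe a normal matrix that is nearly block diagonal, the third concerns the regularised inverse, and the fourth controls a sequence of transformations. Complex matrices occur in the proofs only.

Suppose that $\Lambda$ is block diagonal and normal and that $X$ is skew-Hermitian. In an orthonormal basis that diagonalises each block of $\Lambda$, the entries of $[\Lambda,X]$ are $(\lambda_r-\lambda_s)x_{rs}$. Entries in transposed positions thus have equal moduli, and
$$\operatorname{off}([\Lambda,X])=\sqrt2\,\|\operatorname{low}[\Lambda,X]\|.\tag{4}$$

The next lemma contains the familiar fact that couplings belonging to a multiple eigenvalue are of second order; compare [16].

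**Lemma 1.** *Let $M$ and $\Lambda$ be normal. Suppose that distinct eigenvalues of $M$ are at least $\delta$ apart and that every eigenvalue of $\Lambda$ is an eigenvalue of $M$. Then there is a skew-Hermitian $X$ with*
$$\|M-\Lambda-[\Lambda,X]\|\le2\|M-\Lambda\|^2/\delta .$$

**Proof.** Put $Z=M-\Lambda$ and let $\Pi_\lambda$ be the spectral projectors of $\Lambda$. The pseudoinverse $(M-\lambda I)^+$ has operator norm at most $1/\delta$. Since $\Pi_\lambda Z=\Pi_\lambda(M-\lambda I)$ and $Z\Pi_\lambda=(M-\lambda I)\Pi_\lambda$, we have
$$\Pi_\lambda Z\Pi_\lambda=\Pi_\lambda Z(M-\lambda I)^+Z\Pi_\lambda .$$
Define $\widetilde X=\sum_{\lambda\ne\mu}\Pi_\lambda Z\Pi_\mu/(\lambda-\mu)$. By the Cauchy–Schwarz inequality,
$$\|Z-[\Lambda,\widetilde X]\|=\Big\|\sum_\lambda\Pi_\lambda Z\Pi_\lambda\Big\|\le\frac1\delta\sum_\lambda\|\Pi_\lambda Z\|\,\|Z\Pi_\lambda\|\le\frac{\|Z\|^2}{\delta}.$$

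Normality of $M$ and $\Lambda$ gives $[\Lambda^*,Z]+[Z^*,\Lambda]=-[Z^*,Z]$. For $\lambda\ne\mu$ this yields
$$|\lambda-\mu|^2\,\Pi_\lambda(\widetilde X+\widetilde X^*)\Pi_\mu=-\Pi_\lambda[Z^*,Z]\Pi_\mu .$$
Hence $\|[\Lambda,\widetilde X+\widetilde X^*]\|\le\|[Z^*,Z]\|/\delta\le2\|Z\|^2/\delta$. The matrix $X=(\widetilde X-\widetilde X^*)/2$ has the required property. □

**Lemma 2.** *Let $M$ be as in Lemma 1, with block diagonal part $D_M$ and $\operatorname{off}(M)=\varepsilon$. There are a block diagonal normal $\Lambda$, whose eigenvalues are among those of $M$, and a skew-Hermitian $X$ such that*
$$\|M-\Lambda-[\Lambda,X]\|\le8\varepsilon^2/\delta,\qquad\|D_M-\Lambda\|\le20\varepsilon^2/\delta .$$

**Proof.** Let $c_i$ and $r_i$ be the norms of block column $i$ and block row $i$ with $M_{ii}$ removed. Choose an orthonormal basis $v_1,v_2$ in which $M_{ii}$ is upper triangular with diagonal entries $\mu_1,\mu_2$, and extend these vectors by zeros. For a block of order one use only $v_1$. Since $M$ is normal,
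$$\|(M-\mu_1I)v_1\|\le c_i,\qquad\|(M-\mu_2I)v_2\|=\|(M-\mu_2I)^*v_2\|\le r_i .$$
Let $\lambda_s$ be an eigenvalue of $M$ nearest to $\mu_s$. Then $|\lambda_s-\mu_s|\le\|(M-\mu_sI)v_s\|$. As $\mu_s=v_s^*Mv_s$, we get
$$\|(M-\lambda_sI)v_s\|^2=\|(M-\mu_sI)v_s\|^2+|\mu_s-\lambda_s|^2\le2\|(M-\mu_sI)v_s\|^2 .$$
Define $\Lambda$ by $\Lambda v_s=\lambda_sv_s$ in every block. Summation gives $\|M-\Lambda\|^2\le2\sum_i(c_i^2+r_i^2)=4\varepsilon^2$. By Lemma 1,
$$M-\Lambda=[\Lambda,X]+W,\qquad\|W\|\le8\varepsilon^2/\delta .$$

In the basis $v_1,v_2$, the subdiagonal entry of $(M-\Lambda)_{ii}$ is zero. The block $[\Lambda,X]_{ii}$ has zero diagonal, and its other two entries have equal moduli. Therefore $\|[\Lambda,X]_{ii}\|\le\sqrt2\|W_{ii}\|$, which also holds trivially for a block of order one. It follows that $\|D_M-\Lambda\|\le(1+\sqrt2)\|W\|\le20\varepsilon^2/\delta$. □

When eigenvalues are repeated, $L_{ji}$ may be singular or nearly so. The regularisation keeps $G_{ji}$ bounded without our having to identify the repeated eigenvalues. An explicit cut-off serves a similar purpose in [10].

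**Lemma 3.** *Let $L$ and $L^0$ be operators on a finite-dimensional inner product space. Suppose that the nonzero singular values of $L^0$ are at least $1$, and that $\|L-L^0\|_2\le\kappa\tau^2\le1/2$, where $\kappa\ge2$ and $\tau>0$. Let $P$ be the orthogonal projector onto the range of $L^0$, and let $G=(L^*L+\tau^2I)^{-1}L^*$. Then*
$$\|G\|_2\le\kappa,\qquad\|P-L^0G\|_2\le(2\kappa+\kappa^2)\tau^2 .$$

**Proof.** Every singular value $\sigma$ of $L$ satisfies $\sigma\le\kappa\tau^2$ or $\sigma\ge1/2$. In both cases $\sigma/(\sigma^2+\tau^2)\le\kappa$, which proves the first bound.

We have $\|I-LG\|_2\le1$ and $L^*(I-LG)=\tau^2G$. Also $\|Pw\|\le\|(L^0)^*w\|$ for all $w$. Hence
$$\|P(I-LG)\|_2\le\tau^2\|G\|_2+\|L-L^0\|_2\le2\kappa\tau^2 .$$
The second bound follows from $P-L^0G=P(I-LG)+P(L-L^0)G$. □

Adding up the norms of the errors from $N$ steps would introduce the dimension. We add the errors entry by entry instead. Let $|W|$ be the matrix of the moduli of the entries of $W$. For a finite sequence of matrices define the norms
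$$\|(W_t)\|_\Sigma=\Big\|\sum_t|W_t|\Big\|,\qquad\|(W_t)\|_{\max}=\big\|\max_t|W_t|\big\|,$$
where the maximum is entrywise. The second norm is at most the first. Because $\sum_t|V_tW_t|\le(\max_t|V_t|)(\sum_t|W_t|)$ entrywise, and likewise in the other order,
$$\|(V_tW_t)\|_\Sigma,\ \|(W_tV_t)\|_\Sigma\ \le\ \|(V_t)\|_{\max}\|(W_t)\|_\Sigma .\tag{5}$$

Two further facts will be used. If the $W_t$ have disjoint supports, then $\|(W_t)\|_\Sigma=\|\sum_tW_t\|$. If we sum each block of $W_t$ over a set of times, which may depend on the block, the resulting matrix has norm at most $\|(W_t)\|_\Sigma$.

In this section and the next, all constants implied by $O(\cdot)$ are absolute. For a matrix the notation refers to its Frobenius norm.

**Lemma 4.** *Let $Y_1,\dots,Y_r$ be real and skew-symmetric with $y=\|(Y_t)\|_\Sigma\le1/4$, and let $Q_t=\operatorname{cay}(Y_t)$. Given $A_0$ and $\Lambda$, define*
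$$A_t=Q_t^TA_{t-1}Q_t,\quad Z_t=A_t-\Lambda,\quad\Delta_t=[\Lambda,Y_t],\quad R_t=Z_t-Z_{t-1}-\Delta_t .$$
*Put $z=\|(Z_{t-1})\|_{\max}+\|(\Delta_t)\|_\Sigma$, where $1\le t\le r$. Then*
$$\|(R_t)\|_\Sigma=O(yz),\qquad\big\|\big(R_t-[Z_{t-1},Y_t]-\tfrac12[\Delta_t,Y_t]\big)\big\|_\Sigma=O(y^2z),$$
*and $\|Q_1\cdots Q_r-I\|\le4y$.*

**Proof.** Let $\Gamma_t=(I-Y_t/2)^{-1}$. Then $Q_t=2\Gamma_t-I$, so $[\Lambda,Q_t]=\Gamma_t\Delta_t\Gamma_t$. Since $Q_t^T\Gamma_t=\Gamma_t^T$, we obtain the identity
$$Z_t=Q_t^TZ_{t-1}Q_t+\Gamma_t^T\Delta_t\Gamma_t .\tag{6}$$
Write $\Gamma_t=I+Y_t/2+W_t$, so that $Q_t=I+Y_t+2W_t$. The Neumann series and (5) give $\|(W_t)\|_\Sigma\le y^2/2$.

Substitute these expressions in (6). The terms of degree zero and one are
$$Z_{t-1}+\Delta_t+[Z_{t-1},Y_t]+\tfrac12[\Delta_t,Y_t].$$
Each remaining term contains $Z_{t-1}$ or $\Delta_t$, together with two factors $Y_t$ or at least one factor $W_t$ or $W_t^T$. The first two assertions now follow from (5).

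Finally, $\Xi=\sum_t|Q_t-I|$ satisfies $\|\Xi\|\le2y\le1/2$. Expanding the product gives $|Q_1\cdots Q_r-I|\le\sum_{k\ge1}\Xi^k$, and the last assertion follows. □

We can now analyse a complete sweep. The matrix $A$ need only be close to a normal matrix.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $A$ be real, and let $M$ be a normal matrix whose distinct eigenvalues are at least $\delta$ apart. Suppose that*
$$\operatorname{off}(A)\le\tau,\qquad0<\tau\le c_0\delta,\qquad\|A-M\|\le\eta\le\tau^2/\delta .$$
*Then, under any ordering, the compensated sweep with parameter $\tau$ produces $A'=U^TAU$ with*
$$\operatorname{off}(A')\le C\,(\tau^3/\delta^2+\eta),\qquad\|U-I\|\le C\tau/\delta .$$

**Proof.** Scaling $A$ and $\tau$ together does not change the transformations, so we take $\delta=1$. The constant $c_0$ is chosen last, small enough for the finitely many requirements below.

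We have $\operatorname{off}(M)\le2\tau$. Lemma 2, applied to $M$, gives $\Lambda$ and $X$ such that
$$D-\Lambda=O(\tau^2),\qquad E=[\Lambda,X]+O(\tau^2).\tag{7}$$
The operator $L^0_{ji}(W)=\Lambda_{jj}W-W\Lambda_{ii}$ is normal, and its eigenvalues are differences of eigenvalues of $M$. Its nonzero singular values are therefore at least $1$. Let $P_{ji}$ be the orthogonal projector onto its range. Extend $L_{ji}$ and $G_{ji}$ to complex blocks. By (7) and Lemma 3,
$$\|G_{ji}\|_2=O(1),\qquad\|P_{ji}-L^0_{ji}G_{ji}\|_2=O(\tau^2),\qquad\|L^0_{ji}G_{ji}\|_2\le2 .\tag{8}$$

Let $P$, $G$ and $L^0$ act block by block on strictly lower block triangular matrices. They satisfy the same bounds, and $P$ fixes $\operatorname{low}[\Lambda,W]$ for every $W$. From (2) we get $\widehat Y=O(\tau)$. From (3) we get $|F|\le|E||\widehat Y|+|\widehat Y||E|$, and so $F=O(\tau^2)$.

We use the notation of Lemma 4 with $A_0=A$. Both $Y_t$ and $\Delta_t$ are supported on the two off-diagonal blocks of the pair at time $t$. Consequently
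$$H_{ji}=E_{ji}+F_{ji}+\sum_{s<t(i,j)}(R_s)_{ji}.\tag{9}$$
Let $H$ be the strictly lower block triangular matrix with these blocks, and put $Y=\sum_tY_t$ and $\Delta=\sum_t\Delta_t=[\Lambda,Y]$.

*Step 1: the transformations are small.* We show by induction that $\|(R_s)_{s\le t}\|_\Sigma\le\tau$. This is trivial for $t=0$. Suppose that it holds for $t-1$. By (9), the blocks of $H$ with times at most $t$ have total norm at most $3\tau$. By (8) and (4),
$$\|(Y_s)_{s\le t}\|_\Sigma=O(\tau),\qquad\|(\Delta_s)_{s\le t}\|_\Sigma\le6\sqrt2\,\tau .$$
Since $Z_s=Z_0+\sum_{u\le s}(\Delta_u+R_u)$ and $\|Z_0\|\le2\tau$, we also have $\|(Z_s)_{s<t}\|_{\max}\le12\tau$. Lemma 4 gives $\|(R_s)_{s\le t}\|_\Sigma=O(\tau^2)$, with a constant independent of $t$. For small $c_0$ this closes the induction. Thus
$$Y=O(\tau),\qquad\|(R_t)\|_\Sigma=O(\tau^2),\qquad U-I=O(\tau),\tag{10}$$
and $y$ and $z$ in Lemma 4 are $O(\tau)$ for the whole sweep.

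*Step 2: the prediction is accurate.* By (9) and (10), $H=\operatorname{low}E+O(\tau^2)$. Hence
$$Y-\widehat Y=O(\tau^2).\tag{11}$$
By (8), $\operatorname{low}\Delta=-L^0GH=-PH+O(\tau^3)$. Together with (7) this gives
$$\operatorname{low}[\Lambda,X+Y]=P\big(\operatorname{low}[\Lambda,X]-H\big)+O(\tau^3)=O(\tau^2).$$
Now apply (4) to $X+Y$ and use (7) again. As $E$ and $\Delta$ have zero diagonal blocks, we find that $E+\Delta=O(\tau^2)$.

Let $E_t$ be obtained from $E$ by setting to zero both blocks of every pair with time at most $t$. For all $t$,
$$|Z_t-E_t|\le|D-\Lambda|+|E+\Delta|+\sum_s|R_s| .$$
Since $E_N=0$, it follows that
$$\|(Z_t-E_t)_{0\le t\le N}\|_{\max}=O(\tau^2),\qquad Z_N=O(\tau^2).\tag{12}$$

*Step 3: the fill-in cancels.* Let $\widehat Y_t$ be the part of $\widehat Y$ that belongs to the pair at time $t$. We have
$$[Z_{t-1},Y_t]-[E_{t-1},\widehat Y_t]=[Z_{t-1}-E_{t-1},Y_t]+[E_{t-1},Y_t-\widehat Y_t].$$
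Therefore Lemma 4, (5) and (10)–(12) give
$$R_t=[E_{t-1},\widehat Y_t]+\tfrac12[\Delta_t,Y_t]+R'_t,\qquad\|(R'_t)\|_\Sigma=O(\tau^3).\tag{13}$$
The matrix $[\Delta_t,Y_t]$ is block diagonal.

Fix $i<j$ and put $t=t(i,j)$. Then
$$\sum_{s\ge t}[E_{s-1},\widehat Y_s]_{ji}=\sum_{k\notin\{i,j\}}\sum_{s\ge t}\Big((E_{s-1})_{jk}(\widehat Y_s)_{ki}-(\widehat Y_s)_{jk}(E_{s-1})_{ki}\Big).$$
The first product vanishes unless $s=t(i,k)$ and $t(j,k)>s$, in which case it equals $E_{jk}\widehat Y_{ki}$. The second vanishes unless $s=t(j,k)$ and $t(i,k)>s$, in which case it equals $\widehat Y_{jk}E_{ki}$. So the sum is exactly $F_{ji}$. Since $(Z_{t-1})_{ji}=H_{ji}-F_{ji}$, we obtain
$$(Z_N)_{ji}=(H_{ji}-F_{ji})-L^0_{ji}G_{ji}H_{ji}+F_{ji}+\sum_{s\ge t}(R'_s)_{ji}.$$
By (13), $\operatorname{low}Z_N=(I-L^0G)H+O(\tau^3)$. Applying $P$ and using (8) gives
$$P\operatorname{low}Z_N=(P-L^0G)H+O(\tau^3)=O(\tau^3).\tag{14}$$

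*Step 4: normality controls the rest.* The matrix $U^TMU$ is normal and has the eigenvalues of $M$. By (12) it differs from $\Lambda$ by $O(\tau^2)$. Lemma 1 gives a skew-Hermitian $X'$ with
$$Z_N=[\Lambda,X']+O(\tau^4+\eta).$$
Since $P$ fixes $\operatorname{low}[\Lambda,X']$, equation (14) shows that $\operatorname{low}[\Lambda,X']=O(\tau^3+\eta)$. By (4), $\operatorname{off}(A')=\operatorname{off}(Z_N)=O(\tau^3+\eta)$. □

For normal $A$ we take $M=A$, $\eta=0$ and $\tau=\operatorname{off}(A)$, which gives the cubic estimate.

For a near-normal matrix, suppose that $\varepsilon=\operatorname{off}(A)\le c_0\delta$ and $0<\eta\le c_0^2\delta$. If $\eta$ and $\delta$ are known, the choice $\tau=\max(\varepsilon,\sqrt{\eta\delta})$ gives
$$\operatorname{off}(A')\le C(\varepsilon^3/\delta^2+2\eta).$$
This also applies to a normal matrix with sufficiently tight clusters of eigenvalues, with $M$ obtained by collapsing each cluster to a point.

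## 4. Global convergence

Theorem 2 says nothing about a matrix far from block diagonal form, and that case is left to the safeguard. The safeguard treats the skew-symmetric part first and then the symmetric part within clusters, following the plan of [8,9]. It uses the classical threshold strategy [12]. What we add is a choice of tolerances that reaches any target without an assumption on the spectrum.

First let $W$ be real symmetric or skew-symmetric with $\|W\|\le1$, and let $0<\alpha<1$. The *threshold process with tolerance $\alpha$* takes $\theta=1/2,1/4,\dots$ in turn. For each $\theta$ it sweeps through the pairs, and whenever $\|W_{ji}\|>\theta$ it applies a transformation that makes the pivot submatrix of $W$ block diagonal. This is done by a small symmetric eigenvalue decomposition or by Paardekooper's step [11]. A value of $\theta$ is finished when a whole sweep does nothing. The process ends after the first $\theta$ with $m\theta\le\alpha$.

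When work on $\theta$ begins, every off-diagonal block has norm at most $2\theta$, so $\operatorname{off}(W)^2\le8N\theta^2$. Each transformation reduces this quantity by $2\|W_{ji}\|^2>2\theta^2$. Hence at most $4N$ transformations are applied for each $\theta$. Under any orderings the process thus ends after $O(n^2\log(n/\alpha))$ transformations, with $\operatorname{off}(W)\le m\theta\le\alpha$.

We define the safeguard for $\|A\|=1$ and a target $0<\sigma<1$. The general case follows by scaling. Put
$$\gamma=\frac{\sigma}{4n^2},\qquad\alpha=\frac{\sigma\gamma}{8},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Every transformation below is also applied to $A$.

1. Run the threshold process with tolerance $\alpha$ on the skew-symmetric part of $A$. Let $S$ and $K$ be the symmetric and skew-symmetric parts of the resulting $A$. After changing the signs of some coordinates, the block diagonal part of $K$ is $K_0=\operatorname{diag}(b_iJ)$ with $b_i\ge0$. A block of order one is zero and has $b_i=0$.

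2. Split the set $\{0,\pm b_1,\dots,\pm b_m\}$ into clusters at every gap greater than $\gamma$. Let $\beta_i$ be the midpoint of the cluster containing $b_i$, and put $\overline K=\operatorname{diag}(\beta_iJ)$. Define the symmetric matrix $\overline S$ by
$$\overline S_{ij}=\begin{cases}S_{ij},&\beta_i=\beta_j=0,\\ (S_{ij}-JS_{ij}J)/2,&\beta_i=\beta_j>0,\\0,&\beta_i\ne\beta_j.\end{cases}$$

3. Run the threshold process with tolerance $\sigma/4$ on $\overline S$, using only transformations that commute with $\overline K$.

**Lemma 5.** *For real normal $A$ with $\|A\|=1$, the safeguard is well defined. Under any orderings it applies $O(n^2\log(n/\sigma))$ transformations and ends with $\operatorname{off}(A)\le\sigma$.*

**Proof.** The matrix $\overline S$ is the orthogonal projection of $S$ onto the space of matrices commuting with $\overline K$. In particular $\|\overline S\|\le1$.

As long as $\overline S$ commutes with $\overline K$, a nonzero pivot block has $\beta_i=\beta_j$. If this value is zero, every transformation on $\{i,j\}$ commutes with $\overline K$. If it is positive, the pivot submatrix commutes with $\operatorname{diag}(J,J)$, so it is the real form of a $2\times2$ Hermitian matrix. The real form of a unitary matrix that diagonalises this Hermitian matrix commutes with $\overline K$. In both cases the updated $\overline S$ still commutes with $\overline K$. Stage 3 is therefore possible, and the count follows from the bound for the threshold process.

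Each cluster has diameter at most $2m\gamma$, so
$$\|K_0-\overline K\|\le\sqrt n\,m\gamma\le\sigma/4 .$$
Pass to a complex orthonormal basis that diagonalises $J$ in every block of order two. There $S-\overline S$ consists of those entries of $S$ that join different clusters, and the corresponding eigenvalues of $K_0$ differ by more than $\gamma$. Normality of $A$ means that $[S,K]=0$. Hence
$$\|S-\overline S\|\le\frac{\|[S,K_0]\|}{\gamma}=\frac{\|[S,K-K_0]\|}{\gamma}\le\frac{2\alpha}{\gamma}=\frac\sigma4 .$$
Also $\|K-K_0\|\le\alpha\le\sigma/4$, so $\|A-\overline S-\overline K\|\le3\sigma/4$. Stage 3 preserves this norm, leaves $\overline K$ unchanged and makes $\operatorname{off}(\overline S)\le\sigma/4$. □

**Proof of Theorem 1.** Scale so that $\|A\|=1$. Then $\varepsilon_k\le1$ and $\delta\le2$. Take $C\ge4$ in Theorem 2, and choose $c\le c_0$ with $Cc^2\le1/4$.

In every round either the sweep halves $\varepsilon_k$, or Lemma 5 gives $\varepsilon_{k+1}\le\varepsilon_k^2/n\le\varepsilon_k/2$. Thus eventually $\varepsilon_k\le c\delta$. From then on, Theorem 2 shows that the sweep alone reduces $\operatorname{off}$ to at most $C\varepsilon_k^3/\delta^2\le\varepsilon_k/4$, so the safeguard is not called. The orthogonal matrix of that sweep differs from $I$ by at most $C\varepsilon_k/\delta$. These numbers are summable, so the accumulated product converges. This proves (i) and (ii).

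For (iii), fix $0<\beta<1$ and consider the rounds that begin with $\varepsilon_k>\beta$. There are at most $1+\log_2(1/\beta)$ of them. The successive targets of the safeguard in these rounds satisfy
$$\beta^2/n\le\sigma_l\le1/n,\qquad\sigma_{l+1}\le\sigma_l^2 .$$
By Lemma 5, call $l$ uses $O(n^2\log(1/\sigma_l))$ transformations. These logarithms at least double at each call, so their sum is at most $2\log(n/\beta^2)$. All these rounds together therefore use $O(n^2\log(n/\beta))$ transformations. Taking $\beta=\rho$ gives the second bound in (iii).

For the first bound take $\beta=c\delta$. In the remaining rounds, $x_k=\sqrt C\,\varepsilon_k/\delta$ satisfies
$$\varepsilon_k\le x_k\le1/2,\qquad x_{k+1}\le x_k^3 .$$
Hence $\lceil\log_3\log_2(1/\rho)\rceil$ further sweeps suffice. □

## 5. Limits on the choice of transformations

We first show that exact annihilation of the pivot block cannot give convergence for all real normal matrices, even with distinct eigenvalues. The example adapts the cyclic shift, a well-known obstacle for nonsymmetric Jacobi methods. Let
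$$A=\begin{pmatrix}2J&I&0\\0&2J&I\\I&0&2J\end{pmatrix}.$$
This matrix is normal. Its six eigenvalues $\omega\pm2\mathrm i$, with $\omega^3=1$, are distinct.

Up to an exchange of its two blocks, every pivot submatrix is
$$B=\begin{pmatrix}2J&I\\0&2J\end{pmatrix}.$$
By the Cayley–Hamilton theorem, a real invariant plane of $B$ lies in $\ker(B^2+4I)$, which is the first coordinate plane. Every orthogonal matrix that block triangularises a pivot submatrix is therefore block diagonal or block antidiagonal. Such transformations only permute the blocks and change bases within them, so the same argument applies at every later step. Hence $\operatorname{off}(A)$ remains $\sqrt6$ under every ordering and every sorting rule.

The next theorem shows how the order of a sweep is limited by the information used to choose its first transformation.

**Theorem 3.** *Let $p\in\{2,3\}$ and $m\ge p+1$, and fix an ordering. There are a diagonal $D$ with distinct real entries, and real symmetric $E_+,E_-$ with zero diagonal blocks and equal norms, for which the matrices $A_\pm=D+\varepsilon E_\pm$ have the following properties.*

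*(i) They agree on the first pivot submatrix. If $p=3$, they agree on both block rows and both block columns of the first pair.*

*(ii) Suppose that for each small $\varepsilon>0$ a sweep in the given ordering is applied to each matrix, with the same first transformation, and gives $A'_\pm$. If the off-diagonal blocks of all the transformations tend to zero with $\varepsilon$, then*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-p}\big(\operatorname{off}(A'_+)+\operatorname{off}(A'_-)\big)>0 .$$

**Proof.** In this proof the implied constants may depend on $n$ and $D$. Relabel the blocks so that the first pair is $\{1,2\}$. Call the first coordinate of block $k$ *vertex $k$*, and let $d_k$ be the entry of $D$ there. Let $E_\pm$ be the weighted adjacency matrix of the path $1,3,2$ if $p=2$, and of the path $1,3,4,2$ if $p=3$. The second edge has weight $\pm1$ and the others have weight $1$. Then (i) holds.

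Let $\mathcal B$ be the group of block diagonal orthogonal matrices. For skew-symmetric $Y_t$ supported on the off-diagonal blocks of the pair at time $t$, and for $W\in\mathcal B$, consider
$$(Y_1,\dots,Y_N,W)\longmapsto U=\operatorname{cay}(Y_1)\cdots\operatorname{cay}(Y_N)\,W .$$
Its derivative at $(0,\dots,0,I)$ is a bijection onto the skew-symmetric matrices. It therefore gives analytic coordinates on the orthogonal group near $I$. Let $\psi(U)$ be the entry of $Y_1$ at vertices $(2,1)$, and let $u_{21}$ be the corresponding entry of $U$. Then $\psi(UW)=\psi(U)$ for $W\in\mathcal B$ near $I$, and
$$\psi(U)=u_{21}+h(U-U^T),\tag{15}$$
where $h$ is a power series without constant or linear terms. It does not depend on $D$.

Let $V_\pm(\varepsilon)=I+\sum_{r\ge1}\varepsilon^rV_\pm^{(r)}$ be the analytic orthogonal eigenvector matrix of $A_\pm$. It is the identity outside the vertices of the path. Writing $e_{rs}$ for the edge weights and omitting the sign, the usual perturbation formulas give, for vertices $r\ne s$,
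$$v^{(1)}_{rs}=\frac{e_{rs}}{d_s-d_r},\qquad v^{(2)}_{rs}=\sum_{k\ne s}\frac{e_{rk}e_{ks}}{(d_s-d_r)(d_s-d_k)},$$
with $v^{(1)}_{ss}=0$ and $v^{(2)}_{ss}=-\frac12\sum_k(v^{(1)}_{ks})^2$. Vertices $1$ and $2$ are at distance $p$. Hence $V_\pm^{(r)}$ stays bounded for $r<p$ when $d_2\to d_1$ and the other entries of $D$ are fixed. On the other hand, solving the eigenvector equations along the path gives
$$v^{(p)}_{21}=\pm\prod_{k=2}^{p+1}(d_1-d_k)^{-1}.$$
By (15), the coefficient of $\varepsilon^p$ in $\psi(V_+)-\psi(V_-)$ is twice this product plus a polynomial in the bounded lower coefficients. Fix $d_2\ne d_1$ so close to $d_1$ that this coefficient is nonzero. Then
$$\psi(V_+)-\psi(V_-)=a\varepsilon^p+O(\varepsilon^{p+1}),\qquad a\ne0 .\tag{16}$$

Now consider the two sweeps. Each transformation is within $o(1)$ of $\mathcal B$. By the same coordinates for two blocks, it can be written as $\operatorname{cay}(Y_t)W_t$ with $Y_t\to0$ and $W_t\in\mathcal B$. Use the same factorisation for the common first transformation. Moving all the $W_t$ to the right conjugates the later $Y_t$ by elements of $\mathcal B$ and leaves $Y_1$ unchanged. The final block diagonal factor does not affect $\operatorname{off}$, and we discard it. We may thus assume that
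$$A'_\pm=U_\pm^TA_\pm U_\pm,\qquad U_\pm\to I,\qquad\psi(U_+)=\psi(U_-).$$

Omit the sign again and put $Z=U^TV$. Then $A'Z=Z\Theta$ with $\Theta$ diagonal, and both $A'$ and $\Theta$ tend to $D$. For blocks $k\ne l$,
$$A'_{kk}Z_{kl}-Z_{kl}\Theta_{ll}=-\sum_{r\ne k}A'_{kr}Z_{rl}.$$
The entries of $D$ are distinct, so $\operatorname{off}(Z)=O(\operatorname{off}(A'))$. Taking the polar factors of the diagonal blocks of $Z$ gives $W\in\mathcal B$ near $I$ with $Z-W=O(\operatorname{off}(A'))$. Hence
$$\psi(V)=\psi(UW)+O(\operatorname{off}(A'))=\psi(U)+O(\operatorname{off}(A')).$$
Subtracting these relations for the two signs and using (16) proves (ii). □

Nearly block diagonal transformations are the ones used in the analysis of [18, Lemma 4]. Within this class, a rule that reads only the pivot submatrix cannot guarantee $\operatorname{off}(A')=o(\varepsilon^2)$ after one sweep. A rule that reads the pivot rows and columns, all the diagonal blocks and $\operatorname{off}(A)$ cannot guarantee $o(\varepsilon^3)$. By (1)–(3), the first transformation of a compensated sweep uses only the latter information, so the exponent in Theorem 1 is optimal in this sense. Theorem 3 concerns a single sweep and does not bound the average order over many sweeps.

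## 6. Parallel Jacobi orderings

In a parallel ordering several disjoint pairs are treated in one step. List the pairs of each step in any order, so that an ordering in the sense of Section 2 results. Formula (3) compares only pairs with a common index, and these never belong to the same step. Thus $F$ does not depend on how simultaneous pairs are listed.

Transformations on disjoint pairs commute and do not alter one another's pivot submatrices. The parallel sweep therefore gives the same matrix as the sequential one, and the same is true of the threshold process. Theorems 1 and 2 apply to every parallel ordering that visits each pair once per sweep. This includes the round robin ordering and the alternating forward and backward ring orderings described in [18], used without sorting. No equivalence with the row-cyclic ordering has to be checked.

The block $F_{ji}$ needs only block rows and columns $i$ and $j$ of the matrix at the start of the sweep, the diagonal blocks and $\tau$. All these blocks can be computed independently before the first transformation.

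## 7. Conclusions

Cancelling the predicted fill-in raises the order of a block Jacobi-like sweep for real normal matrices from two to three, for asymptotically $1/24$ more arithmetic. The estimate holds once $\operatorname{off}(A)\le c\delta$, for every ordering and all multiplicities, with absolute constants. With the safeguard, the method converges for every real normal matrix and still uses only real orthogonal transformations on at most four coordinates.

We have not optimised the constants, and we report no numerical experiments. The tolerances of the safeguard were chosen for the proof and would need adapting to fixed precision. A rounding error analysis and the communication cost of forming $F$ on a distributed machine remain to be studied.
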